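# QUADRATICALLY STABLE SHRINKING OPERATORS AND THE SENSITIVITY OF ITERATIVE METHODS TO CONSTRAINTS OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid steepest descent method, the metric projections may be replaced by arbitrary linearly shrinking cutters. We ask which choice makes a whole run of the method least sensitive to errors in the constraint sets. We consider closed convex subsets of $\mathbb R^n$ and, more generally, cylinders over such sets in a Hilbert space. For every $\delta\in(0,1)$ we construct firmly nonexpansive operators $U_C$ with $\operatorname{Fix}U_C=C$, $\|U_Cx-x\|\ge\delta d(x,C)$ and

$$\|U_Cx-U_Dy\|^2\le\|x-y\|^2+\max\Big\{1,\frac{n\delta}{1-\delta}\Big\}\,d_H(C,D)^2,$$

where $d_H$ is the Hausdorff distance. An error $\varepsilon$ in the sets therefore moves the $k$-th iterate by $O(\varepsilon\sqrt k)$. For one set, $n\ge2$, $\delta\ge1/2$ and $k\ge48$, the resulting worst-case bound has the optimal order in $n$, $\delta$ and $k$. For feasibility problems whose sets contain a common ball and are all used in every iteration, the entire trajectory moves by $O(\varepsilon\sqrt{\ln(1/\varepsilon)})$, whereas with metric projections it can move by $\sqrt{2\varepsilon}$. For the simultaneous method with $m\ge2$ sets and relaxation parameter below $m/2$, no choice of cutters commuting with similarities improves this order.

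**Key Words and Phrases:** linearly shrinking operator, cutter, Hausdorff distance, hybrid steepest descent method, string-averaging, log-concave measure.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 54C65, 65K15.

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space. Suppose that closed convex sets $C_1,\dots,C_m\subseteq\mathcal H$ have a nonempty intersection $C$, and that $F:\mathcal H\to\mathcal H$ is strongly monotone and Lipschitz continuous. The problem $\mathrm{VIP}(F,C)$ asks for a point $\bar u\in C$ with $\langle F\bar u,z-\bar u\rangle\ge0$ for every $z\in C$. Cegielski and Zalas [9] solve it by the generalized hybrid steepest descent (GHSD) method, which can be written as

$$x^{k+1}=T_k(x^k-\lambda_kFx^k).\tag{1.1}$$

The operator $T_k$ is assembled, by relaxations, compositions and convex combinations, from operators whose fixed point sets are the $C_i$. These need not be metric projections. By [9, Example 3.7], a closed convex set $C$ may be represented by any selection of the set-valued mapping

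$$\mathcal U_C^\delta(x):=\{y\in\mathcal H\mid\langle x-y,z-y\rangle\le0\text{ for all }z\in C,\ \ \|y-x\|\ge\delta d(x,C)\},\tag{1.2}$$

where $\delta\in(0,1]$.

This freedom is usually used to make an iteration cheaper. We ask whether it can make the method more stable. *If the sets are known only up to an error $\varepsilon$ in the Hausdorff distance $d_H$, how far apart can two runs of (1.1) drift, and how small can the drift be made by the choice of a selection of (1.2)?*

For the metric projection, Moreau [15] proved that

$$\|P_Cx-P_Dy\|^2\le\|x-y\|^2+2\big(d(x,C)+d(y,D)\big)\,d_H(C,D).\tag{1.3}$$

A single step can indeed produce a deviation of order $\sqrt\varepsilon$ (Example 3.2). The closest earlier work on substitutes for $P_C$ concerns Lipschitz parametrizations of set-valued mappings; see Ornelas [16] and Aubin and Frankowska [1, Chapter 9]. In $\mathbb R^n$, the Steiner point of $C\cap B(x,2d(x,C))$ defines a retraction onto $C$ which is Lipschitz in $(x,C)$, with constants depending on $n$. The Steiner point itself has the least Lipschitz constant among all ways of choosing a point in a compact convex set, and this constant has order $\sqrt n$ (see [17] and [6]).

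These are one-step estimates, and they deteriorate under iteration. Even a bound $\|T_Cx-T_Dy\|\le\|x-y\|+L\,d_H(C,D)$ would give only $Lk\varepsilon$ after $k$ steps. Later work on the operators of [9] treats the preservation of their regularity [8] and resilience to errors added to the iterates [2, 3]. We know of no earlier answer to the question above.

Our main result, Theorem 4.3, gives a selection of (1.2) for which the last term of (1.3) is replaced by a constant multiple of $d_H(C,D)^2$. It holds for every $\delta<1$ and all sets of rank at most $n$ (Subsection 2.2), in particular for all closed convex sets if $\dim\mathcal H=n$. With this selection, it is the squares of the errors that add up along a run. This answers the question in two settings.

- The $k$-th iterate of (1.1) moves by $O(\varepsilon\sqrt k)$ (Theorem 5.2). For one set, no relaxation and $\delta\ge1/2$, the bound is $\varepsilon\sqrt{nk\delta/(1-\delta)}$. If $2\le n\le\dim\mathcal H$ and $k\ge48$, no selection improves it in the worst case by more than an absolute factor (Theorem 6.1).
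- For linearly regular feasibility problems in which every set is used in every iteration, all iterates and the limit move by $O(\varepsilon\sqrt{\ln(1/\varepsilon)})$ (Theorem 5.3). For the simultaneous method with $m\ge2$ sets and relaxation parameter below $m/2$, this order is optimal among selections commuting with similarities (Theorem 6.3).

The restriction on the rank cannot be dropped (Corollary 6.2). Evaluating our operators requires integration against a log-concave density, and we make no claim about its cost.

The construction borrows two ideas. Replacing a maximizer by a Gibbs distribution is familiar from the entropic barrier [5] and from the regularized exponential mechanism [12]. Defining a smoothing scale by an implicit equation goes back to Lieberman's regularized distance [14]. Here the scale is fixed by prescribing a second moment, which leads to the identity (4.7) at the center of the proof.

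Section 2 collects the facts we use. Section 3 introduces quadratically stable families, and Section 4 contains the construction. Section 5 applies it to iterative methods. The lower bounds are in Section 6, and a technical lemma is proved in the Appendix.

## 2. Preliminaries

2.1. **Cutters.** The $\alpha$-relaxation of an operator $U$ is $U_\alpha:=\mathrm{Id}+\alpha(U-\mathrm{Id})$. An operator $U$ is firmly nonexpansive exactly when $U_2$ is nonexpansive. If such an operator has a fixed point, it is a *cutter*, that is, $\langle x-Ux,z-Ux\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}U$ [7, Theorem 2.2.5].

Let $y\in\mathcal U_C^\delta(x)$, $\alpha\in(0,2]$ and $y_\alpha:=x+\alpha(y-x)$. For $z\in C$ we have $\langle y-x,z-x\rangle\ge\|y-x\|^2$. Hence

$$\|y_\alpha-z\|^2\le\|x-z\|^2-\frac{2-\alpha}{\alpha}\|y_\alpha-x\|^2,\qquad\|y_\alpha-x\|\ge\alpha\delta\,d(x,C).\tag{2.1}$$

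2.2. **Convex sets of finite rank.** For a nonempty closed convex set $C$ put

$$h_C(w):=\sup_{z\in C}\langle w,z\rangle,\qquad B_C:=\{w\mid h_C(w)<\infty\},\qquad E_C:=\operatorname{span}B_C.$$

We call $\dim E_C$ the *rank* of $C$ and write $\mathcal K_n$ for the class of sets of rank at most $n$. This class contains every nonempty set $\{x\mid Ax\in Q\}$, where $A:\mathcal H\to\mathbb R^n$ is bounded and linear and $Q$ is closed and convex. The only set of rank $0$ is $\mathcal H$. If the rank is finite, the convex cone $B_C$ has nonempty interior in $E_C$.

We use the standard formula

$$d(x,C)=\sup\{\langle w,x\rangle-h_C(w)\mid w\in B_C,\ \|w\|\le1\}.\tag{2.2}$$

The Hausdorff distance may be infinite. If $\varepsilon:=d_H(C,D)<\infty$, then

$$B_C=B_D\quad\text{and}\quad|h_C(w)-h_D(w)|\le\varepsilon\|w\|\ \text{ for }w\in B_C.\tag{2.3}$$

A *$\delta$-rule* on $\mathcal K_n$ assigns to each $C\in\mathcal K_n$ a selection $V_C$ of $\mathcal U_C^\delta$. The rule is *equivariant* if $V_{G(C)}\circ G=G\circ V_C$ for every similarity $G$ of $\mathcal H$ onto itself. The metric projections form an equivariant $\delta$-rule for every $\delta\in(0,1]$.

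2.3. **A variance inequality.** We write $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ for the mean, the variance and the covariance.

**Proposition 2.1.** *Let $B$ be a convex set with nonempty interior in a Euclidean space, and let $\psi:B\to\mathbb R$ be concave. For the probability measure on $B$ with density proportional to $\exp(\psi(w)-\|w\|^2/2)$, every polynomial $f$ satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.*

*Proof.* For a smooth $\psi$ on the whole space, this is a special case of the Brascamp–Lieb inequality [4, Theorem 4.1]. The general case follows by approximating $-\psi$, extended by $+\infty$ outside $B$, by smooth convex functions. □

## 3. Quadratically stable families and a basic example

Let $(\mathcal P,\varrho)$ be a metric space in which infinite distances are allowed. We shall use $\mathcal K_n$ with the distance $d_H$, and $(\mathcal K_n)^m$ with the distance $\varrho(\mathcal C,\mathcal D):=\max_id_H(C_i,D_i)$.

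**Definition 3.1.** A family of operators $T_p:\mathcal H\to\mathcal H$, $p\in\mathcal P$, is *$M$-quadratically stable* ($M$-QS) if

$$\|T_px-T_qy\|^2\le\|x-y\|^2+M\varrho(p,q)^2$$

for all $x,y\in\mathcal H$ and all $p,q\in\mathcal P$ with $\varrho(p,q)<\infty$.

Each member of a QS family is nonexpansive, and $T_px$ is Lipschitz in $p$. The definition asks for more than these two properties, because it allows no mixed term $\|x-y\|\varrho(p,q)$.

**Example 3.2.** Let $e_1,e_2$ be orthonormal, write $\xi_i:=\langle x,e_i\rangle$, and let $\tau\in(0,1]$. The wedges

$$W_\pm:=\{x\mid\xi_2\le-\tau|\xi_1\mp\tau|\}$$

have rank $2$, and $d_H(W_+,W_-)\le2\tau^2$. The vector $e_2\mp\tau e_1$ is an outer normal to $W_\pm$ at $\pm\tau e_1$, so $P_{W_\pm}e_2=\pm\tau e_1$. These projections are $2\tau$ apart. Thus the family of metric projections on $\mathcal K_2$ is not QS.

**Proposition 3.3.** *Let the family $\{T_p^i\}_{p\in\mathcal P}$ be $M_i$-QS for $i=1,\dots,l$. Then:*

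(i) *the family $\{T_p^l\cdots T_p^1\}$ is $(\sum_iM_i)$-QS;*

(ii) *if $\omega_i\ge0$ and $\sum_i\omega_i=1$, the family $\{\sum_i\omega_iT_p^i\}$ is $(\sum_i\omega_iM_i)$-QS.*

*Proof.* For (i), apply the definition $l$ times. For (ii), use the convexity of $\|\cdot\|^2$. □

## 4. Construction of a quadratically stable selection

Fix $\delta\in(0,1)$. Let $C$ have finite rank $\nu\ge1$, and put

$$K:=\frac{\nu\delta}{1-\delta},\qquad N:=K+\nu,\qquad\text{so that}\quad\frac KN=\delta.$$

For $x\in\mathcal H$ define

$$g(w):=\langle w,x\rangle-h_C(w),\qquad w\in B_C.$$

This function is positively homogeneous and superadditive, hence concave. By (2.2), $g(w)\le d(x,C)\|w\|$. For $t>0$ put $\psi:=g/t$ and consider the probability measure

$$Z^{-1}\exp\big(\psi(w)-\tfrac12\|w\|^2\big)\,dw\quad\text{on }B_C,\tag{4.1}$$

where $dw$ is the Lebesgue measure on $E_C$ and $Z$ is the normalizing constant. All means in this section refer to (4.1).

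Lemma 7.1 in the Appendix justifies the differentiations under the integral sign made below. It also gives

$$\mathbb E\|w\|^2=\nu+\mathbb E\psi,\qquad\operatorname{Cov}(\zeta,\|w\|^2)=\mathbb E\zeta+\operatorname{Cov}(\zeta,\psi)\tag{4.2}$$

for every measurable, positively homogeneous $\zeta$ such that $|\zeta|$ is bounded by a multiple of $\|w\|+|\psi|$.

**Lemma 4.1.** (i) *For every $t>0$, the point $x-t\,\mathbb Ew$ belongs to $C$.*

(ii) *If $x\notin C$, exactly one $t>0$ satisfies $\mathbb E\|w\|^2=N$ or, equivalently, $\mathbb E\psi=K$. For this $t$,*

$$d(x,C)\le\|t\,\mathbb Ew\|\le\delta^{-1}d(x,C).\tag{4.3}$$

*Proof.* (i) Let $v\in B_C$ and $\tau>0$. We have $B_C+\tau v\subseteq B_C$ and $\psi(w+\tau v)\ge\psi(w)+\tau\psi(v)$. Therefore

$$Z\ge\int_{B_C}e^{\psi(w+\tau v)-\|w+\tau v\|^2/2}\,dw\ge Z\;\mathbb E\exp\big(\tau\psi(v)-\tau\langle w,v\rangle-\tfrac12\tau^2\|v\|^2\big).$$

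Apply Jensen's inequality, divide by $\tau$ and let $\tau\to0$. This gives $\psi(v)\le\langle\mathbb Ew,v\rangle$, that is, $\langle v,x-t\,\mathbb Ew\rangle\le h_C(v)$. The claim follows from (2.2).

(ii) Write $d:=d(x,C)>0$ and $s:=1/t$, and let $\Phi(s):=\mathbb E\psi=s\,\mathbb Eg$. As functions of $s$,

$$(\ln Z)'=\mathbb Eg,\qquad(\mathbb Eg)'=\operatorname{Var}g\ge0.$$

Hence, once $\Phi$ is positive, it stays positive, and

$$\Phi'=\mathbb Eg+s\operatorname{Var}g>0\quad\text{whenever }\Phi>0.\tag{4.4}$$

So $\Phi$ takes the value $K$ at most once.

By (4.2) and the bound on $g$,

$$\Phi\le sd\sqrt{\nu+\Phi},\tag{4.5}$$

which shows that $\Phi(s)<K$ for small $s$.

Next, $v:=x-P_Cx$ lies in $B_C$, and $g(v+w)\ge d^2+g(w)$ for $w\in B_C$. The set $\{w\in B_C\mid g(w)>-d^2\}$ has positive measure, because its integer dilates cover $B_C$. Thus $g>0$ on a set of positive measure, and $Z\to\infty$ as $s\to\infty$. The nondecreasing function $\mathbb Eg=(\ln Z)'$ is therefore eventually positive, and $\Phi(s)\to\infty$. By continuity, $\Phi$ takes the value $K$.

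For the corresponding $t$, inequality (4.5) reads $tK\le d\sqrt N$. Hence $\|t\,\mathbb Ew\|\le t\sqrt N\le dN/K=d/\delta$. The other inequality in (4.3) follows from (i). □

**Definition 4.2.** Let $C$ have finite rank. Put $S_Cx:=0$ for $x\in C$, and $S_Cx:=t\,\mathbb Ew$ for $x\notin C$, with $t$ given by Lemma 4.1(ii). Define

$$U_C:=\mathrm{Id}-\delta S_C,\qquad U_{C,\alpha}:=\mathrm{Id}-\alpha\delta S_C.$$

**Theorem 4.3.** *Let $n\ge1$, $\delta\in(0,1)$ and $M_0:=\max\{1,n\delta/(1-\delta)\}$. The operators $U_C$, $C\in\mathcal K_n$, are firmly nonexpansive and form an equivariant $\delta$-rule. Moreover,*

$$\|U_{C,\alpha}x-U_{D,\alpha}y\|^2\le\|x-y\|^2+\frac{\alpha}{2-\alpha}\,M_0\,d_H(C,D)^2\tag{4.6}$$

*for all $\alpha\in(0,2)$, $C,D\in\mathcal K_n$ and $x,y\in\mathcal H$.*

*Proof.* We first prove (4.6), and may assume that $\varepsilon:=d_H(C,D)<\infty$. By (2.3), the two sets have the same cone $B:=B_C$ and the same rank $\nu$. The case $\nu=0$ is trivial, so let $\nu\ge1$.

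*Step 1. A path between the data.* For $\tau\in[0,1]$ let $x_\tau:=(1-\tau)x+\tau y$, and let $C_\tau$ be the closure of $(1-\tau)C+\tau D$. Then $B_{C_\tau}=B$. On $B$ define

$$e:=h_D-h_C,\qquad a(w):=\langle w,y-x\rangle-e(w).$$

We have $|e(w)|\le\varepsilon\|w\|$, and the function $g$ associated with $(x_\tau,C_\tau)$ is $g_\tau=g_0+\tau a$.

By (2.2), the function $\tau\mapsto d(x_\tau,C_\tau)$ is convex and Lipschitz. Its zero set $J$ is thus a closed interval, possibly empty. Put $S(\tau):=S_{C_\tau}x_\tau$. By (4.4) and the implicit function theorem, the parameter $t=t(\tau)$ is smooth on $[0,1]\setminus J$, and so is $S$. By (4.3), $S$ is continuous on all of $[0,1]$. It vanishes on $J$.

In Steps 2 and 3 we fix $\tau\notin J$, and a dot denotes the derivative in $\tau$.

*Step 2. An identity for $\dot S$.* Put $\zeta:=a-\dot t\psi$. Then $\dot\psi=\zeta/t$, so

$$\frac{d}{d\tau}\mathbb Ef=\frac1t\operatorname{Cov}(f,\zeta)$$

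for every polynomial $f$. Since $\mathbb E\|w\|^2=N$ along the path, we obtain $\operatorname{Cov}(\|w\|^2,\zeta)=0$. By (4.2), this means that

$$\mathbb E\zeta+\operatorname{Cov}(\psi,\zeta)=0.$$

Consider the linear functional

$$\mathcal L(f):=\dot t\,\mathbb Ef+\operatorname{Cov}(f,\zeta).$$

Differentiating $S=t\,\mathbb Ew$ gives $\langle\dot S,v\rangle=\mathcal L(\langle\cdot,v\rangle)$ for all $v\in\mathcal H$. Since $a=\zeta+\dot t\psi$ and $\mathbb E\psi=K$,

$$\mathcal L(a)=\dot t\,\mathbb E\zeta+\operatorname{Var}\zeta+K\dot t^2+\dot t\operatorname{Cov}(\psi,\zeta)=K\dot t^2+\operatorname{Var}\zeta=:Q^2,\tag{4.7}$$

where $Q\ge0$.

We have $(\mathbb Ee)^2+\operatorname{Var}e=\mathbb Ee^2\le\varepsilon^2N$ and $N\max\{1,1/K\}=\max\{1,K\}/\delta\le M_0/\delta$. The Cauchy–Schwarz inequality therefore gives

$$|\mathcal L(e)|\le Q\Big(\frac{(\mathbb Ee)^2}{K}+\operatorname{Var}e\Big)^{1/2}\le Q\varepsilon\sqrt{M_0/\delta}.$$

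As $\langle w,y-x\rangle=a(w)+e(w)$, we conclude that

$$\langle\dot S,y-x\rangle\ge Q^2-Q\varepsilon\sqrt{M_0/\delta}.\tag{4.8}$$

*Step 3. The size of $\dot S$.* Let $v\in E_C$ be a unit vector, and put $p:=\langle\mathbb Ew,v\rangle$. Then $p^2\le N$. Apply Proposition 2.1 to

$$f(w):=\langle w,v\rangle-\frac{p}{2N}\|w\|^2.$$

This yields

$$\operatorname{Var}f\le\mathbb E\Big\|v-\frac pNw\Big\|^2=1-\frac{p^2}{N}.$$

Because $\operatorname{Cov}(\|w\|^2,\zeta)=0$, we have $\langle\dot S,v\rangle=\dot tp+\operatorname{Cov}(f,\zeta)$. Hence

$$\langle\dot S,v\rangle^2\le Q^2\Big(\frac{p^2}{K}+1-\frac{p^2}{N}\Big)\le Q^2\,\frac NK,$$

where we used $K<N$ and $p^2\le N$. Since $\dot S\in E_C$,

$$\|\dot S\|^2\le Q^2/\delta.\tag{4.9}$$

*Step 4. Integration along the path.* Let $T(\tau):=x_\tau-\alpha\delta S(\tau)$. Outside $J$, inequalities (4.8) and (4.9) give

$$\begin{aligned}\|\dot T\|^2&=\|y-x\|^2-2\alpha\delta\langle\dot S,y-x\rangle+\alpha^2\delta^2\|\dot S\|^2\\&\le\|y-x\|^2-\alpha(2-\alpha)\delta Q^2+2\alpha Q\varepsilon\sqrt{\delta M_0}\\&\le\|y-x\|^2+\frac{\alpha}{2-\alpha}M_0\varepsilon^2.\end{aligned}$$

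The last line is obtained by maximizing over $Q$. In the interior of $J$ we have $\dot T=y-x$, so the same bound holds. Thus $T$ is continuous and satisfies this bound at all but at most two points. Its endpoints are $U_{C,\alpha}x$ and $U_{D,\alpha}y$, and (4.6) follows.

*Step 5. The remaining assertions.* Take $D=C$ in (4.6) and let $\alpha\to2$. We see that $U_{C,2}$ is nonexpansive, so $U_C$ is firmly nonexpansive. By (4.3), $\operatorname{Fix}U_C=C$ and $\|U_Cx-x\|\ge\delta d(x,C)$. Hence $U_C$ is a selection of $\mathcal U_C^\delta$.

Translating $x$ and $C$ by the same vector leaves $g$ unchanged. A surjective linear isometry transports the measure (4.1) and preserves $t$. A dilation multiplies $g$ and $t$ by the same factor and preserves the measure. So the rule is equivariant. □

The theorem also strengthens the Lipschitz parametrization recalled in the Introduction.

**Corollary 4.4.** *There are retractions $R_C$ of $\mathcal H$ onto the sets $C\in\mathcal K_n$ such that*

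$$\|R_Cx-R_Dy\|^2\le\|x-y\|^2+6n\,d_H(C,D)^2.$$

*Proof.* Take $\delta=2/3$ and $\alpha=3/2$ in (4.6). By Lemma 4.1(i), $R_C:=U_{C,\alpha}=\mathrm{Id}-S_C$ is a retraction onto $C$. □

## 5. Stability of the general method

We combine the operators $U_C$ by string-averaging [10], in the form used in [9, Procedure 7.1]. Fix $m,r\in\mathbb N$ and $\beta,\omega\in(0,1]$.

**Procedure 5.1.** For each $k\ge0$ make the following choices, independently of the sets and of the iterates.

*Step 1.* Choose at most $m$ strings of indices from $\{1,\dots,m\}$, each of length at most $r$.

*Step 2.* Attach a relaxation parameter in $[\beta,2-\beta]$ to every entry of every string.

*Step 3.* Give the strings weights that are at least $\omega$ and sum to $1$.

For $\mathcal C=(C_1,\dots,C_m)\in(\mathcal K_n)^m$, a string $(i_1,\dots,i_l)$ with parameters $\alpha_1,\dots,\alpha_l$ defines the operator $U_{C_{i_l},\alpha_l}\cdots U_{C_{i_1},\alpha_1}$. Let $T_k^{\mathcal C}$ be the weighted sum of these operators.

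In this section we put

$$\rho:=\frac{\beta}{2-\beta},\qquad M:=\frac{rM_0}{\rho}.$$

The first estimate allows the sets to change with $k$ and does not require them to have a common point.

**Theorem 5.2.** *Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, let $\lambda_k\in[0,2\eta/\kappa^2]$, and let $\mathcal C^k,\mathcal D^k\in(\mathcal K_n)^m$. If*

$$x^{k+1}=T_k^{\mathcal C^k}(x^k-\lambda_kFx^k),\qquad y^{k+1}=T_k^{\mathcal D^k}(y^k-\lambda_kFy^k),$$

*then*

$$\|x^k-y^k\|^2\le\|x^0-y^0\|^2+M\sum_{j=0}^{k-1}\varrho(\mathcal C^j,\mathcal D^j)^2.\tag{5.1}$$

*Proof.* For $\alpha\le2-\beta$ we have $\alpha/(2-\alpha)\le1/\rho$. By Theorem 4.3 and Proposition 3.3, the family $\{T_k^{\mathcal C}\}_{\mathcal C}$ is $M$-QS for each $k$. The operator $\mathrm{Id}-\lambda_kF$ is nonexpansive, since $1-2\lambda_k\eta+\lambda_k^2\kappa^2\le1$. The claim follows by induction. □

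The operators $U_C$ are linearly shrinking cutters, so the convergence theory of [9] applies to them. For instance, let $\dim\mathcal H<\infty$, let the sets be fixed with a nonempty intersection $C$, and let every index occur in every iteration. If $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $x^k$ converges to the solution of $\mathrm{VIP}(F,C)$ by [9, Theorem 7.6].

For $\lambda_k=0$, the method solves the feasibility problem. Under linear regularity, the estimate then becomes uniform in $k$.

**Theorem 5.3.** *Suppose that, for every $k$, each index occurs in some string. Let $\mathcal C,\mathcal D\in(\mathcal K_n)^m$ have nonempty intersections $C$ and $D$, and let*

$$x^{k+1}=T_k^{\mathcal C}x^k,\qquad y^{k+1}=T_k^{\mathcal D}y^k,\qquad x^0=y^0.$$

*Assume that $d(x^0,C)\le R$, $d(x^0,D)\le R$ and, for some $\Gamma\ge1$ and all $k$,*

$$d(x^k,C)\le\Gamma\max_id(x^k,C_i),\qquad d(y^k,D)\le\Gamma\max_id(y^k,D_i).\tag{5.2}$$

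*Then the sequences converge to points of $C$ and $D$, respectively. If $0<\varepsilon\le R$ and $\varrho(\mathcal C,\mathcal D)\le\varepsilon$, then*

$$\sup_{k\ge0}\|x^k-y^k\|\le\varepsilon\left(4+\sqrt{M\Big(1+\frac2\gamma\ln\frac R\varepsilon\Big)}\right),\qquad\gamma:=\frac{\omega\rho\beta^2\delta^2}{r\Gamma^2}.\tag{5.3}$$

*Proof.* We begin with the usual argument for linear convergence (cf. [2, 8]). Fix $k$ and $i$, and take a string containing $i$, say at position $l$. Let $s_1,s_2,\dots$ be the lengths of the steps along this string, started at $x^k$. By (2.1),

$$d(x^k,C_i)\le\sum_{j<l}s_j+\frac{s_l}{\beta\delta}\le\frac{\sqrt r}{\beta\delta}\Big(\sum_js_j^2\Big)^{1/2}.$$

For $z\in C$, (2.1) and the convexity of $\|\cdot\|^2$ give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\omega\rho\sum_js_j^2.$$

Choosing $i$ with the largest $d(x^k,C_i)$ and using (5.2), we obtain

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma\,d(x^k,C)^2.$$

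Consequently, $d(x^k,C)\le Re^{-\gamma k/2}$, and $\|x^k-x^j\|\le2d(x^j,C)$ for $k\ge j$. So $x^k$ converges to a point of $C$. The same holds for $y^k$ and $D$.

Now let $j:=\lceil(2/\gamma)\ln(R/\varepsilon)\rceil$. For $k\le j$, (5.1) gives $\|x^k-y^k\|\le\varepsilon\sqrt{Mj}$. For $k\ge j$ we have $\|x^k-x^j\|\le2\varepsilon$ and $\|y^k-y^j\|\le2\varepsilon$. Together these prove (5.3). □

**Remark 5.4.** Suppose that all sets contain the ball $B(z,1)$ and that $\|x^0-z\|\le R$, where $R\ge1$. Then (5.2) holds with $\Gamma=R$, by an argument from [13]. Indeed, the iterates stay in $B(z,R)$ by (2.1). If $\Delta:=\max_id(x,C_i)>0$, the point $(x+\Delta z)/(1+\Delta)$ is a convex combination of $P_{C_i}x$ and $z+(x-P_{C_i}x)/\Delta$. It therefore lies in every $C_i$, and its distance from $x$ is at most $\Delta\|x-z\|$.

This remark and the convergence assertion of Theorem 5.3 use only (2.1). They hold for every $\delta$-rule.

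## 6. Examples showing sharpness

6.1. **The hybrid steepest descent method.** Consider (1.1) with one set, no relaxation, $F=\mathrm{Id}$, $\lambda_k=1/(k+1)$ and $x^0=0$. With $T_k=U_C$, Theorem 5.2 shows that the $k$-th iterate is a $\sqrt{M_0k}$-Lipschitz function of $C\in\mathcal K_n$. The following lower bound covers all selections, including those that depend on $k$ and on earlier iterates.

**Theorem 6.1.** *Let $2\le n\le\dim\mathcal H$, $\delta\in(0,1)$ and $b:=\delta^{-2}-1$. To every $C\in\mathcal K_n$ assign a sequence $x^j=x^j(C)$ such that*

$$x^0=0,\qquad x^{j+1}\in\mathcal U_C^\delta\Big(\frac{j}{j+1}\,x^j\Big),\quad j\ge0.$$

*If $k\ge16b$ and the mapping $C\mapsto x^k(C)$ is $L$-Lipschitz, then*

$$L^2\ge\frac{(n-1)\delta^2}{256(1-\delta^2)}\,k.$$

*In particular, $L^2\ge M_0k/1536$ whenever $\delta\ge1/2$ and $k\ge48$.*

*Proof.* We first show that $x^k(C)$ is close to $\bar u:=P_C0$. Assume that $\|\bar u\|\le1$. Put $\lambda:=1/(j+1)$, $u:=(1-\lambda)x^j$ and $d:=d(u,C)$. Then

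$$(1-\lambda)(x^j-\bar u)=(u-\bar u)+\lambda\bar u,\qquad\langle\bar u,u-\bar u\rangle\ge\langle\bar u,u-P_Cu\rangle\ge-\|\bar u\|d.$$

Together with (2.1), these relations give

$$\begin{aligned}\|x^{j+1}-\bar u\|^2&\le\|u-\bar u\|^2-\delta^2d^2\\&\le(1-\lambda)^2\|x^j-\bar u\|^2+2\lambda\|\bar u\|d-\lambda^2\|\bar u\|^2-\delta^2d^2\\&\le(1-\lambda)^2\|x^j-\bar u\|^2+\lambda^2b.\end{aligned}$$

Multiplying by $(j+1)^2$ and summing over $j<k$, we get

$$\|x^k(C)-P_C0\|\le\sqrt{b/k}.\tag{6.1}$$

We now average over a discrete cube, in the spirit of Enflo [11]. Let $l:=n-1$ and $\tau:=4\sqrt{b/k}\le1$, and let $e_0,\dots,e_l$ be orthonormal. For each of the $2^l$ unit vectors $a=l^{-1/2}\sum_{i=1}^l\pm e_i$, define

$$C_a:=\{z\mid\langle z,e_0+\tau a\rangle=1,\ \ |\langle z,e_i\rangle|\le\tau/\sqrt l\text{ for }i=1,\dots,l\}\in\mathcal K_n.$$

Then $P_{C_a}0=(e_0+\tau a)/(1+\tau^2)$, which has norm at most $1$. By (6.1), the points $p_a:=x^k(C_a)$ satisfy

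$$\langle p_a,a\rangle\ge\frac{\tau}{1+\tau^2}-\frac\tau4\ge\frac\tau4.$$

Let $a^i$ be obtained from $a$ by reversing the $i$-th sign. Moving points in the direction $e_0$ shows that $d_H(C_a,C_{a^i})\le2\tau^2/l$. Hence

$$\frac\tau4\le2^{-l}\sum_a\langle p_a,a\rangle=2^{-l}\sum_a\sum_{i=1}^l\frac12\langle a,e_i\rangle\langle p_a-p_{a^i},e_i\rangle\le\frac{L\tau^2}{\sqrt l}.$$

Thus $L^2\ge l/(16\tau^2)=lk/(256b)$, as claimed.

For $\delta\ge1/2$ we have $b\le3$ and $M_0=n\delta/(1-\delta)$. The last assertion follows from $(n-1)/n\ge1/2$ and $\delta/(1+\delta)\ge1/3$. □

**Corollary 6.2.** *Let $2\le n\le\dim\mathcal H$ and $\delta\in(0,1)$. If a $\delta$-rule on $\mathcal K_n$ is $M'$-QS, then*

$$M'\ge\frac{(n-1)\delta^2}{256(1-\delta^2)}.$$

*Hence, for $\delta\ge1/2$, the constant in (4.6) with $\alpha=1$ is optimal up to an absolute factor. If $\dim\mathcal H=\infty$, no family of selections of $\mathcal U_C^\delta$ indexed by all nonempty closed convex sets is QS.*

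*Proof.* By Proposition 3.3, the $k$-th iterate produced by the rule in Theorem 6.1 is $\sqrt{M'k}$-Lipschitz in $C$. This gives the bound. For the last assertion, let $n\to\infty$. □

6.2. **The simultaneous method.** For a $\delta$-rule $V$ consider

$$x^{k+1}=x^k+\frac\alpha m\sum_{i=1}^m(V_{C_i}x^k-x^k).\tag{6.2}$$

Let $\Omega_V(\varepsilon)$ be the supremum of the distances between the limits of (6.2) for two tuples $\mathcal C,\mathcal D\in(\mathcal K_n)^m$, subject to three conditions: $\varrho(\mathcal C,\mathcal D)\le\varepsilon$, all $2m$ sets contain a common ball $B(z,1)$, and both runs start at the same point of $B(z,5)$. The limits exist by Remark 5.4.

**Theorem 6.3.** *Let $2\le n\le\dim\mathcal H$, $m\ge2$, $\delta\in(0,1)$ and $0<\alpha<\min\{2,m/2\}$. There are $c_1,c_2>0$, depending only on $n,m,\delta,\alpha$, such that the following hold for all sufficiently small $\varepsilon>0$:*

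(i) *$\Omega_U(\varepsilon)\le c_1\varepsilon\sqrt{\ln(1/\varepsilon)}$ for the rule $U$ of Definition 4.2;*

(ii) *$\Omega_V(\varepsilon)\ge c_2\varepsilon\sqrt{\ln(1/\varepsilon)}$ for every equivariant $\delta$-rule $V$;*

(iii) *$\Omega_P(\varepsilon)\ge\sqrt{2\varepsilon}$ for the metric projections.*

*Proof.* Part (i) follows from Theorem 5.3 and Remark 5.4. In the other parts we use the notation of Example 3.2, with $z:=-3e_2$ and $H_0:=\{x\mid\xi_2\le2\}$.

(ii) Let $H$ be a half-space and $x\notin H$. By (1.2), the functional $\langle x-V_Hx,\cdot\rangle$ is bounded above on $H$. So $x-V_Hx=\theta(x-P_Hx)$ for some $\theta\ge0$, and (1.2) gives $\theta\in[\delta,1]$. Any two such pairs $(x,H)$ are related by a similarity, so $\theta$ is the same for all of them. For $x\in H$, (1.2) gives $V_Hx=x$.

Put

$$\sigma:=\frac{\alpha\theta}{m},\qquad\vartheta:=1-\frac{2\alpha}{m}\in(0,1),\qquad j:=\Big\lfloor\frac{\ln(1/\varepsilon)}{\ln(1/\vartheta)}\Big\rfloor.$$

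Then $1-2\sigma\ge\vartheta$ and $\vartheta^j\ge\varepsilon$. For small $\varepsilon$ we also have $j\ge4$ and $\varepsilon\sqrt j\le1$. Let $s:=j^{-1/2}$ and $c:=\sqrt{1-s^2}$, and define

$$C_1:=\{c\xi_2+s\xi_1\le0\},\qquad C_2:=\{c\xi_2-s\xi_1\le0\},\qquad C_i:=H_0\quad(i\ge3),$$

$$D_i:=C_i+\frac\varepsilon se_1,\qquad x^0:=\frac\varepsilon se_1+\frac1ce_2.$$

Then $\varrho(\mathcal C,\mathcal D)=\varepsilon$, all sets contain $B(z,1)$, and $\|x^0-z\|\le5$. The coordinate $\xi_2$ never increases along either run, so both runs stay in $H_0$.

Along the run for $\mathcal C$, let $p_k$ and $q_k$ be the values of $c\xi_2$ and $s\xi_1$. Then $p_0=1$, $q_0=\varepsilon$ and

$$\begin{aligned}p_{k+1}&=p_k-\sigma c^2\big[(p_k+q_k)_++(p_k-q_k)_+\big],\\q_{k+1}&=q_k-\sigma s^2\big[(p_k+q_k)_+-(p_k-q_k)_+\big].\end{aligned}$$

It follows that $0\le q_{k+1}\le q_k$ for all $k$. As long as $p_k\ge q_k$, the recursion reduces to

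$$p_{k+1}=(1-2\sigma c^2)p_k,\qquad q_{k+1}=(1-2\sigma/j)q_k.$$

By induction, $p_k\ge\vartheta^k\ge\varepsilon\ge q_k$ for $k\le j$. Hence $q_j\le e^{-2\sigma}\varepsilon$, and the limit of this run satisfies $\xi_1\le e^{-2\sigma}\varepsilon\sqrt j$.

The run for $\mathcal D$ obeys the same recursion with $q_k$ the value of $s\xi_1-\varepsilon$. Now $q_0=0$, so $\xi_1=\varepsilon\sqrt j$ throughout. The two limits are therefore at least $(1-e^{-2\alpha\delta/m})\,\varepsilon\sqrt j$ apart, which proves (ii).

(iii) Take $\tau:=\sqrt{\varepsilon/2}$, $C_1:=W_+$, $D_1:=W_-$, $C_i=D_i:=H_0$ for $i\ge2$, and $x^0:=e_2$. All these sets contain $B(z,1)$. Since $\alpha/m<1$, the runs move along the segments from $e_2$ to $P_{W_\pm}e_2=\pm\tau e_1$ and converge to these points. Their distance is $2\tau=\sqrt{2\varepsilon}$. □

Thus, with the rule $U$, arbitrary sets in $\mathcal K_n$ have the same worst-case order of sensitivity in $\varepsilon$ as half-spaces have under metric projections. Theorem 6.3 does not determine the best dependence of the constants on $n$ and $m$. It also leaves open whether a rule that is not equivariant can do better.

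## 7. Appendix

Let $B$ be a convex cone with nonempty interior in a Euclidean space of dimension $\nu\ge1$. Let $g,a:B\to\mathbb R$ be measurable and positively homogeneous, with $g(w)\le c\|w\|$ and $|a(w)|\le c\|w\|$ for some $c>0$. No lower bound on $g$ is assumed.

**Lemma 7.1.** (i) *Let $f$ be measurable, with $|f|$ bounded by a polynomial in $\|w\|$ and $|g(w)|$. Then*

$$(s,u,p)\mapsto\int_Bf(w)\exp\big(sg(w)+ua(w)-p\|w\|^2\big)\,dw$$

*is smooth for $s>0$, $u\in\mathbb R$, $p>0$, and may be differentiated under the integral sign.*

(ii) *Let $t>0$ and $\psi:=g/t$. For the probability measure on $B$ with density proportional to $\exp(\psi-\|w\|^2/2)$, the identities (4.2) hold.*

*Proof.* (i) Let $0<s_0\le s\le s_1$ and let $j\ge0$ be an integer. Considering the two possible signs of $g$, we get

$$|g|^je^{sg}\le j!\,s_0^{-j}+(c\|w\|)^je^{s_1c\|w\|}.$$

Locally uniformly in the parameters, each derivative of the integrand is therefore bounded by a function of the form $c'\exp(c'\|w\|-p_0\|w\|^2)$ with $p_0>0$. The claim follows by dominated convergence.

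(ii) Let $f$ be as in (i) and positively homogeneous of degree $j\in\{0,1\}$. Since $B$ is a cone, a change of variables gives

$$\int_Bf\,e^{\lambda\psi-\lambda^2\|w\|^2/2}\,dw=\lambda^{-\nu-j}\int_Bf\,e^{\psi-\|w\|^2/2}\,dw,\qquad\lambda>0.$$

Differentiating at $\lambda=1$, we obtain

$$\mathbb E\big[f\,(\|w\|^2-\psi)\big]=(\nu+j)\,\mathbb Ef.$$

For $f=1$ this is the first identity in (4.2). For $f=\zeta$ it gives

$$\operatorname{Cov}(\zeta,\|w\|^2-\psi)=(\nu+1)\mathbb E\zeta-\nu\,\mathbb E\zeta=\mathbb E\zeta,$$

which is the second. □
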